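# A Simple Proof of Local Convergence for the Contracting Ellipsoid Method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Hammond and Magnanti showed that their contracting ellipsoid method for variational inequalities converges locally when the problem map is strictly monotone and twice differentiable, and its Jacobian at the solution is positive definite and nearly symmetric. We prove this theorem by comparing two values of the subproblem objective: a feasible point too far from the solution can be improved by moving it a fixed fraction of the way toward the solution. The proof uses no optimality conditions for the subproblem, no projections and no second derivatives. Under the same condition on the Jacobian, the comparison also proves local convergence of the unlinearized method for continuous monotone maps that are differentiable at the solution.

Keywords: variational inequalities, contracting ellipsoid method, local convergence

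## 1. Introduction

Given a closed convex set $C\subseteq R^n$ and a map $f:C\to R^n$, the variational inequality problem VI(f,C) asks for a point $x^*\in C$ such that

$$(y-x^*)^Tf(x^*)\ge 0\quad\text{for all } y\in C. \tag{1}$$

Convex programs, complementarity problems and traffic equilibria (Smith [1979], Dafermos [1980]) can all be written this way. When $f$ is not a gradient, a common approach is to solve a sequence of optimization problems in place of (1). (Pang and Chan [1982] and Dafermos [1983] analyze broad classes of iterative schemes, and Harker and Pang [1990] give a survey.)

The contracting ellipsoid method of Hammond and Magnanti [1987] solves one quadratic program per iteration. Their main result, Theorem 5 of that paper, establishes local contraction under a near-symmetry condition on $\nabla f(x^*)$. Their proof first converts the quadratic program back into a variational inequality. So does the shortest alternative we know, which specializes the argument of Pang and Chan.

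In this paper we dispense with that conversion and use only the definition of a minimizer. Section 2 describes the algorithm and its convergence condition. Sections 3.1 and 3.2 contain the entire proof. Section 3.3 applies the same comparison to the unlinearized algorithm, and Section 3.4 examines the hypotheses. Section 4 relates the proof to earlier arguments.

## 2. The Algorithm and Its Convergence Condition

For $x\in C$, let

$$q_x(z):=(z-x)^T[f(x)+\nabla f(x)(z-x)].$$

**General Contracting Ellipsoid Algorithm** (Hammond and Magnanti [1987])

Step 0: Start from a point $x^0\in C$, with $k=0$.

Step 1: Take $x^{k+1}$ to be a minimizer of $q_{x^k}$ over $C$. Stop if it equals $x^k$. Otherwise increase $k$ by one and repeat.

We work throughout under the following condition.

**Condition A.** The set $C$ is closed and convex, $x^*$ solves VI(f,C), and $f$ has a derivative $M=\nabla f(x^*)$ at $x^*$. The matrix $S=M+M^T$ is positive definite, and

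$$c:=\|S^{-1}M^T\|<1.$$

Here and below, $\|\cdot\|$ denotes the $S$ norm $\|y\|=(y^TSy)^{1/2}$ and the matrix norm it induces. Since $x^TMy=y^TS(S^{-1}M^Tx)$, the definitions and Cauchy's inequality give

$$y^TMy=\tfrac12\|y\|^2\qquad\text{and}\qquad x^TMy\le c\,\|x\|\,\|y\|. \tag{2}$$

Except in the statements of the theorems, we translate coordinates so that $x^*=0$.

## 3. Convergence by Comparison of Objective Values

The geometry is as follows. Given the current iterate $x$, draw the ellipsoid $\{z:\|z\|\le r\|x\|\}$ about the solution, with $c<r<1$. We show that a feasible point $y$ outside it has a larger objective value than the feasible point $(c/r)y$. The next iterate must therefore lie in the ellipsoid.

### 3.1 Problems with Affine Maps

Replacing $f$ by its affine approximation at the solution turns $q_x$ into

$$a_x(z):=(z-x)^T[f(0)+Mz].$$

**Lemma 1**

Assume Condition A with $x^*=0$. Let $c<r<1$ and $\theta=c/r$. If $y\in C$ and $\|y\|>r\|x\|$, then $\theta y\in C$ and

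$$a_x(y)-a_x(\theta y)\ge\tfrac12(1-\theta)^2\|y\|^2.$$

**Proof**

The point $\theta y$ lies between $0$ and $y$, so it is in $C$. Multiplying out gives

$$a_x(y)-a_x(\theta y)=(1-\theta)\left[y^Tf(0)+(1+\theta)\,y^TMy-x^TMy\right]. \tag{3}$$

By (1) and (2), the bracket is at least $0+\tfrac12(1+\theta)\|y\|^2-\theta\|y\|^2=\tfrac12(1-\theta)\|y\|^2$. ∎

If $f$ is affine, then $q_x=a_x$, so the lemma already gives contraction from every starting point. This is Theorem 4 of Hammond and Magnanti.

### 3.2 Problems with Nonlinear Maps

For a nonlinear map, we need only check that the difference between $q_x$ and $a_x$ is too small to close the gap in Lemma 1.

**Theorem 1**

Assume Condition A, and suppose that $\nabla f$ exists near $x^*$ and is continuous at $x^*$. For each $r\in(c,1)$ there is a $\delta>0$ with the following property. If $x^0\in C$ and $\|x^0-x^*\|\le\delta$, then the iterates of the general contracting ellipsoid algorithm are uniquely defined and satisfy

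$$\|x^{k+1}-x^*\|\le r\,\|x^k-x^*\|\quad\text{for all } k. \tag{4}$$

**Proof**

Let $\theta=c/r$, and consider $x,y\in C$ with $\|y\|>r\|x\|$. Write $o(1)$ for any quantity that tends to zero as $x\to0$, uniformly in $y$. For every $z$,

$$q_x(z)-a_x(z)=(z-x)^T[f(x)-f(0)-Mx]+(z-x)^T[\nabla f(x)-M](z-x). \tag{5}$$

The first bracket is $o(1)\|x\|$ by differentiability, and the second is $o(1)$ by continuity. For $z=y$ and for $z=\theta y$, both $\|x\|$ and $\|z-x\|$ are at most $(1+1/r)\|y\|$, so (5) is $o(1)\|y\|^2$. Hence, by Lemma 1,

$$q_x(y)-q_x(\theta y)\ge\left[\tfrac12(1-\theta)^2+o(1)\right]\|y\|^2. \tag{6}$$

Choose $\delta>0$ so that, whenever $\|x\|\le\delta$, the bracket in (6) is positive and $\nabla f(x)$ is positive definite. For such $x$, the strictly convex quadratic $q_x$ has a unique minimizer over $C$. By (6), no point $y$ with $\|y\|>r\|x\|$ is that minimizer. The minimizer therefore has norm at most $r\|x\|\le\delta$, and (4) follows by induction. ∎

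By (4), the iterates converge to $x^*$, and the algorithm can stop only at $x^*$.

Theorem 1 contains Theorem 5 of Hammond and Magnanti at full strength. That theorem asserts (4) for some $r<1$ and all $x^0$ near $x^*$. It assumes Condition A (positive definiteness of $S$ is implicit in its use of the $S$ norm) and that $f$ is strictly monotone and twice differentiable. Twice differentiability makes $\nabla f$ continuous, and strict monotonicity is not needed.

### 3.3 The Algorithm Without Linearization

This subsection and the next are not part of the proof of Theorem 1.

The method that Hammond and Magnanti first propose takes $x^{k+1}$ to be a minimizer over $C$ of $p_{x^k}$, where

$$p_x(z):=(z-x)^Tf(z).$$

They prove its convergence for affine maps. For nonlinear maps $p_x$ can be nonconvex, and they pass to $q_x$ instead. Comparing values, however, requires neither convexity nor smoothness of the objective.

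**Theorem 2**

Assume Condition A, and suppose that $f$ is continuous and monotone on $C$. For each $r\in(c,1)$ there is a $\delta>0$ with the following property. If $x^0\in C$ and $\|x^0-x^*\|\le\delta$, then each subproblem $\min\{p_{x^k}(z):z\in C\}$ has a global minimizer, and (4) holds for every choice of global minimizers $x^{k+1}$.

**Proof**

Let $\theta=c/r$, and consider $x,y\in C$ with $\|y\|>r\|x\|$. For $z=y$ and for $z=\theta y$, the difference

$$p_x(z)-a_x(z)=(z-x)^T[f(z)-f(0)-Mz]$$

is $o(\|y\|^2)$ as $y\to0$, uniformly in $x$. By Lemma 1, there is an $\varepsilon>0$, independent of $x$, such that no $y$ with $r\|x\|<\|y\|\le\varepsilon$ minimizes $p_x$ over $C$.

It remains to exclude distant points. By (1) and (2), $z^Tf(z)\ge\frac12\|z\|^2+o(\|z\|^2)$ for $z\in C$. After decreasing $\varepsilon$, we thus have $z^Tf(z)\ge\varepsilon^2/4$ on the compact set $Z=\{z\in C:\|z\|=\varepsilon\}$. Since $f$ is bounded on $Z$, there is a $\delta\in(0,\varepsilon)$ such that $p_x>0$ on $Z$ whenever $\|x\|\le\delta$.

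Let $x,y\in C$ with $\|x\|\le\delta$ and $\|y\|>\varepsilon$. Some point $z=x+t(y-x)$ with $0<t<1$ lies in $Z$. Monotonicity gives $(y-z)^T[f(y)-f(z)]\ge0$, and $y-z$ is a positive multiple of $y-x$. Hence

$$p_x(y)\ge(y-x)^Tf(z)=p_x(z)/t>0=p_x(x).$$

The continuous function $p_x$ therefore attains its minimum over $C$, and only at points of norm at most $\varepsilon$. By the first paragraph, every minimizer has norm at most $r\|x\|\le\delta$. Induction gives (4). ∎

### 3.4 Further Consideration of the Hypotheses

Continuity of the Jacobian at $x^*$ cannot be omitted from Theorem 1, although Theorem 2 does without it.

**Example 1**

On $C=[-\frac1{20},\frac1{20}]$, let $f(x)=x+\frac9{10}x^2\sin(1/x)$, with $f(0)=0$. Then $f'>0$ on $C$, $x^*=0$, $M=1$ and $c=\frac12$, so Theorem 2 applies. At $x=1/(2\pi j)$, however, $f(x)=x$ and $f'(x)=\frac1{10}$. For every large integer $j$, the minimizer of $q_x$ is $x-f(x)/(2f'(x))=-4x$.

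The constant $c$ cannot be lowered in either theorem. If $C=R^n$ and $f$ is affine, both algorithms reduce to $x^{k+1}=Tx^k$ with $T=S^{-1}M^T$, and $\|T\|=c$.

Moreover, the adjoint of $T$ in the $S$ inner product is $S^{-1}M=I-T$, which commutes with $T$. (Widlund [1978] exploits the same structure for linear systems.) Thus $T$ is normal in this inner product, and $c$ is its spectral radius. The norm and spectral radius conditions, which Hammond and Magnanti [1987, Section 4.4] regard as different in general, therefore coincide.

## 4. The Relationship Between This Proof and Earlier Arguments

### 4.1 Proofs Based on Optimality Conditions

Hammond and Magnanti, following a pattern they credit to Ahn and Hogan [1982], show that the gradient of $q_x$ points away from $x^*$ outside the ellipsoid used in Section 3. They split the relevant inner product into five terms and control three of them with a bound on $\nabla^2f$. The plan of excluding points outside that ellipsoid is theirs.

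A shorter route is the standard argument for linear approximation methods (Pang and Chan [1982]; see also Harker and Pang [1990]). Let $S_x=\nabla f(x)+\nabla f(x)^T$, and let $y$ minimize $q_x$. One differentiates $q_x$, invokes the optimality condition for a constrained minimum, tests that condition at $0$, and adds (1). The result is

$$y^TS_xy\le y^T[S_xx-f(x)+f(0)]. \tag{7}$$

One then bounds the left side below in terms of $\|y\|^2$, approximates the right side by $y^TM^Tx$, and solves for $\|y\|$. Alternatively, one writes $y$ and $x^*$ as projections in the $S_x$ norm, uses nonexpansiveness, and converts back to the $S$ norm.

That argument is also brief, and our saving over it lies mainly in what the proof requires. Theorem 1 needs no characterization of the minimizer, by gradients or by projections. It replaces the derivation of (7) and the estimates of its two sides with one exact identity, (3), and one remainder, (5).

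The two approaches are related: dividing (3) by $1-\theta$ and letting $\theta\to1$ gives, for affine maps, the directional derivative that the earlier proofs estimate. Keeping $\theta$ fixed means that we need to approximate only values of the objective. Theorem 2 shows that this is a real reduction, since its objective need not be differentiable and so the derivation of (7) does not apply.

### 4.2 Proofs Based on Objective Values

Locating a minimizer by comparing objective values with those of a quadratic approximation is a familiar device in asymptotic statistics. Hjort and Pollard [1993, Lemma 2] use it to place the minimizer of a convex function near the minimizer of an approximating function. We borrow that general idea. The particular comparison of $y$ with $(c/r)y$ lets us avoid locating the minimizer of the approximation $a_x$, and it does not use convexity of the objective.

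## 5. Conclusion

The near-symmetry condition $c<1$ has a direct meaning in terms of the subproblem. When a point with $\|y\|>r\|x\|$ is scaled toward the solution by the factor $c/r$, the decrease in the quadratic term $y^TMy$ outweighs any increase in the cross term $-x^TMy$, and (1) ensures that the linear term does not increase. The net gain is at least a fixed multiple of $\|y\|^2$. When the Jacobian is continuous at the solution, this gain exceeds the error due to nonlinearity for all nearby iterates, and the theorem of Hammond and Magnanti follows.
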